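# THE SMOOTHNESS NEEDED BY THE HYBRID SCHEME FOR INFINITELY MANY CONVEX SETS IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the hybrid scheme of Kohsaka and Takahashi for countably many closed convex sets with a common point. They proved its strong convergence in a uniformly convex Banach space whose norm is uniformly differentiable in every direction. We prove that one direction is enough, namely that of the starting point, and that the space need only be smooth, reflexive and weakly uniformly convex with the Kadec–Klee property. For the starting point $0$, the condition on the direction is vacuous. For other starting points it cannot be omitted: the scheme fails for two sets under a smooth and uniformly convex norm on $\ell^2$ which is uniformly differentiable in all directions of a closed hyperplane. If the projections are composed in independent uniformly random orders, the condition is unnecessary and convergence holds almost surely.

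2020 *Mathematics Subject Classification.* Primary 47J25, 90C25; Secondary 46B20.

*Key words and phrases.* Convex feasibility problem, hybrid method, generalized projection, uniformly Gâteaux differentiable norm, weakly uniformly convex Banach space.

## 1. Introduction

Suppose that closed convex subsets $C_1,C_2,\dots$ of a Banach space $E$ have a nonempty intersection $C_0$. The *convex feasibility problem* asks for a point of $C_0$ when the sets can only be handled one at a time. Let $J$ be the duality mapping, let $\phi(u,v)=\|u\|^2-2\langle u,Jv\rangle+\|v\|^2$, and let $P_i$ be the generalized projection onto $C_i$ for $i\ge0$. Given a permutation $\sigma_n$ of $\{1,\dots,n\}$ for each $n$, consider the sequence defined by $x_1=x\in E$ and

$$
\begin{cases}
y_n=P_{\sigma_n(1)}P_{\sigma_n(2)}\cdots P_{\sigma_n(n)}(x_n);\\
X_n=\{z\in E:\phi(z,y_n)\le\phi(z,x_n)\};\\
Y_n=\{z\in E:\langle z-x_n,Jx-Jx_n\rangle\le0\};\\
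x_{n+1}=P_{X_n\cap Y_n}(x)\qquad(n=1,2,\dots).
\end{cases}\tag{1}
$$

We call the choice $y_n=P_1P_2\cdots P_n(x_n)$ the *natural order*. For this order, Kohsaka and Takahashi [11] proved that $x_n\to P_0x$ if $E$ is uniformly convex and its norm is uniformly Gâteaux differentiable. The projection onto two half-spaces goes back to Haugazeau [6] and Solodov and Svaiter [15]; see Kamimura and Takahashi [8] for Banach spaces.

Many later theorems of this kind assume uniform convexity and uniform smoothness, from Matsushita and Takahashi [14] to the recent paper of Uba [16]. The abstract theorems of Bauschke and Combettes [4] and Aoyama, Kohsaka and Takahashi [2] rest instead on a hypothesis which makes weak cluster points of approximate fixed points feasible. For a product of projections, this is the very step at which [11] uses uniform differentiability. Kimura and Takahashi [9] treated strictly convex reflexive spaces with the Kadec–Klee property and a Fréchet differentiable norm, but they used the shrinking projection method, which retains all earlier half-spaces. A stochastic form of Haugazeau's method in Hilbert spaces was recently given by Madariaga [13].

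In this paper, we determine in which directions uniform differentiability is needed for (1). Let $E$ be smooth, reflexive and weakly uniformly convex with the Kadec–Klee property. This class contains all smooth and uniformly convex spaces and, after renorming, all separable reflexive spaces. We prove the following.

- If the norm is uniformly differentiable in the single direction $x$, then $x_n\to P_0x$ for the natural order, and more generally whenever each factor stays within a bounded distance of an end of the product (Theorem 3.3). This contains the theorem of [11]. For $x=0$ it needs no uniform differentiability.
- For every $x$, we have $x_n\to P_0x$ for almost every sequence of permutations, again without uniform differentiability (Theorem 3.5).

Then we show that the condition on $x$ is sharp. Among smooth and uniformly convex equivalent norms on $\ell^2$, uniform differentiability along a closed subspace $U$ guarantees convergence from $x$ in the natural order *if and only if* $x\in U$ (Corollary 4.3). The example behind this also shows that weak limits of approximate fixed points of $P_1P_2$ need not be feasible. Hence the usual argument cannot give Theorem 3.3, and our proof uses the Lagrange multipliers of the two half-spaces instead. We also show that some sequences of permutations fail in the Euclidean plane. We end with an application to convex minimization.

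## 2. Preliminaries

All spaces are real. We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $S(E)$ for the unit sphere of $E$. The space $E$ is *smooth* if

$$\lim_{t\to0}\frac{\|a+te\|-\|a\|}{t}\tag{2}$$

exists for all $a\in S(E)$ and $e\in E$. In that case $Ja$ is the unique functional with $\langle a,Ja\rangle=\|a\|^2=\|Ja\|^2$, the limit (2) equals $\langle e,Ja\rangle$, and $J$ is norm to weak\* continuous.

The norm is *uniformly differentiable in the direction $e$* if (2) is uniform in $a\in S(E)$. We denote the set of such $e$ by $U(E)$. It contains $0$, and it is closed because the quotient in (2) is $1$-Lipschitz in $e$. The norm is uniformly Gâteaux differentiable exactly when $U(E)=E$.

The space $E$ is *weakly uniformly convex* if $a_n,b_n\in S(E)$ and $\|a_n+b_n\|\to2$ imply $a_n-b_n\rightharpoonup0$. Such a space is strictly convex. We say that $E$ has the *Kadec–Klee property* if $a_n\rightharpoonup a$ and $\|a_n\|\to\|a\|$ imply $a_n\to a$. Uniformly convex spaces are reflexive and have both properties.

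Every separable reflexive space has an equivalent smooth and locally uniformly convex norm $|\cdot|$; see [5, Chapter II]. If $\{f_k\}$ is dense in the dual unit ball, then $(|z|^2+\sum_k2^{-k}\langle z,f_k\rangle^2)^{1/2}$ is a smooth and weakly uniformly convex norm with the Kadec–Klee property.

Let $E$ be smooth, strictly convex and reflexive, and let $C\subset E$ be nonempty, closed and convex. The *generalized projection* $P_Cx$ is the unique minimizer of $\phi(\cdot,x)$ on $C$. Note that $\phi(u,v)\ge(\|u\|-\|v\|)^2$.

**Lemma 2.1** ([1]; see also [8]). *For such $E$ and $C$, a point $v\in C$ equals $P_Cx$ if and only if $\langle u-v,Jx-Jv\rangle\le0$ for all $u\in C$. Moreover, $\phi(u,P_Cx)+\phi(P_Cx,x)\le\phi(u,x)$ for all $u\in C$.*

The next lemma adapts a lemma of [8] and a classical argument of Šmulian.

**Lemma 2.2.** *Let $E$ be smooth and weakly uniformly convex. Let $\{a_n\}$ and $\{b_n\}$ be bounded sequences with $\phi(a_n,b_n)\to0$. Then $\|a_n\|-\|b_n\|\to0$, $a_n-b_n\rightharpoonup0$, and $\langle e,Ja_n-Jb_n\rangle\to0$ for every $e\in U(E)$.*

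*Proof.* The first assertion is clear. Arguing by subsequences, we may assume that the norms have a common limit. If it is $0$, there is nothing to prove. Otherwise we may normalize, so that $a_n,b_n\in S(E)$ and $\langle a_n,Jb_n\rangle\to1$. Then $\|a_n+b_n\|\to2$, and hence $a_n-b_n\rightharpoonup0$. For $e\in U(E)$ we have

$$\langle a_n+te,Jb_n\rangle\le\|a_n+te\|=1+t\langle e,Ja_n\rangle+o(t)$$

uniformly in $n$. Thus $\limsup_n t\langle e,Jb_n-Ja_n\rangle\le o(t)$. Letting $t\to0$ from both sides gives the last assertion. □

We also need two classical facts. The first reduces to finite dimensions on factoring out the common kernel of the three linear parts.

**Lemma 2.3** (Farkas). *Let $g,g_1,g_2$ be affine functions on $E$. If the set $\{g_1\ge0,\ g_2\ge0\}$ is nonempty and $g\ge0$ on it, then $g=\lambda g_1+\mu g_2+\nu$ for some numbers $\lambda,\mu,\nu\ge0$.*

**Lemma 2.4** (Lévy). *Let $\{\mathcal F_n\}$ be a filtration and let $F_n\in\mathcal F_n$. Almost surely, $\sum_n\mathbb P(F_n\mid\mathcal F_{n-1})<\infty$ if and only if only finitely many $F_n$ occur.*

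## 3. Strong Convergence Theorems

In Lemmas 3.1 and 3.2, $E$ is smooth, reflexive and weakly uniformly convex with the Kadec–Klee property, $C_0\ne\emptyset$, and the permutations in (1) are arbitrary. Put $z_n^{(n+1)}=x_n$ and $z_n^{(k)}=P_{\sigma_n(k)}z_n^{(k+1)}$ for $1\le k\le n$, so that $z_n^{(1)}=y_n$. Define affine functions

$$
\begin{aligned}
h_n(z)&=\phi(z,x_n)-\phi(z,y_n)=2\langle z,Jy_n-Jx_n\rangle+\|x_n\|^2-\|y_n\|^2,\\
\ell_n(z)&=\phi(z,x)-\phi(x_n,x)-\phi(z,x_n)=2\langle z-x_n,Jx_n-Jx\rangle .
\end{aligned}
$$

Then $X_n=\{h_n\ge0\}$ and $Y_n=\{\ell_n\ge0\}$. The first lemma contains the standard part of the argument; compare [8, 11].

**Lemma 3.1.** *The sequence* (1) *is well defined, and the following hold.*

(a) *$C_0\subset X_n\cap Y_n$, and $\sum_{k=1}^n\phi(z_n^{(k)},z_n^{(k+1)})\le h_n(u)$ for all $u\in C_0$.*

(b) *$\{\phi(x_n,x)\}$ is nondecreasing and bounded by $\phi(P_0x,x)$. All $z_n^{(k)}$ lie in a ball which does not depend on the permutations.*

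(c) *$x_n-y_n\rightharpoonup0$, $\|x_n\|-\|y_n\|\to0$, and $h_n(e)\to0$ for every $e\in U(E)$.*

(d) *If some subsequence of $\{x_n\}$ converges weakly to a point of $C_0$, then $x_n\to P_0x$.*

*Proof.* Whenever $x_n$ is defined, adding the inequalities of Lemma 2.1 for the $n$ projections gives the inequality in (a), and so $C_0\subset X_n$. Also $Y_1=E$, and $X_n\cap Y_n\subset Y_{n+1}$ by Lemma 2.1. Induction shows that the sequence is well defined and that (a) holds.

For $u\in C_0$, the inequality $\ell_n(u)\ge0$ gives $\phi(x_n,x)\le\phi(u,x)$ and $\phi(u,z_n^{(k)})\le\phi(u,x_n)\le\phi(u,x)$. Since $x_{n+1}\in X_n\cap Y_n$, we have

$$\phi(x_{n+1},y_n)\le\phi(x_{n+1},x_n)\le\phi(x_{n+1},x)-\phi(x_n,x).$$

This proves (b). The right side tends to $0$, so two applications of Lemma 2.2 give (c).

If $v\in C_0$ is the weak limit of a subsequence, then $\phi(P_0x,x)\le\phi(v,x)\le\lim_n\phi(x_n,x)$. Hence $\ell_n(P_0x)\ge0$ yields $\phi(P_0x,x_n)\to0$. Lemma 2.2 and the Kadec–Klee property give (d). □

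By (c), uniform Gâteaux differentiability would give $h_n(u)\to0$ for $u\in C_0$. The following lemma is our substitute. It transfers information from a single point $e$, which need not be feasible, to the points of $C_0$.

**Lemma 3.2.** *Suppose that $\phi(e,x)<\phi(x_N,x)$ for some $e\in U(E)$ and some $N$. Then $\liminf_n h_n(u)=0$ for every $u\in C_0$.*

*Proof.* Suppose not. Since $h_n(u)\ge0$, after increasing $N$ we have $h_n(u)\ge2c>0$ for all $n\ge N$. For these $n$, the numbers $b_n=-\ell_n(e)$ are bounded and satisfy

$$b_n\ge\phi(x_N,x)-\phi(e,x)>0 .$$

Put $g_n=\ell_n/b_n$. Then $g_n(e)=-1$. The numbers $g_n(u)$ are bounded, and so are the linear parts of $g_n$ and $h_n$.

The function $g_{n+1}$ is nonnegative on $X_n\cap Y_n$ and vanishes at the point $x_{n+1}$ of this set. Lemma 2.3 therefore gives

$$g_{n+1}=\alpha_ng_n+\beta_nh_n\qquad\text{with }\alpha_n,\beta_n\ge0 .$$

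Evaluating at $e$, we find $\alpha_n=1+\beta_nh_n(e)$. Thus

$$g_{n+1}-g_n=\beta_n\bigl(h_n+h_n(e)\,g_n\bigr).\tag{3}$$

Since $h_n(e)\to0$, evaluating (3) at $u$ gives $g_{n+1}(u)-g_n(u)\ge c\beta_n$ for all large $n$. Hence $\sum_n\beta_n<\infty$. By (3) again, the linear parts $2(Jx_n-Jx)/b_n$ of the $g_n$ converge in the norm of $E^*$.

Consequently, along some subsequence, $Jx_n\to p$ in norm and $x_n\rightharpoonup v$. Along it we have $\langle v,p\rangle=\lim\|x_n\|^2=\|p\|^2$ and $\|v\|\le\|p\|$, so $\|x_n\|\to\|v\|$. By Lemma 3.1(c) and the Kadec–Klee property, both $x_n$ and $y_n$ converge strongly to $v$ along this subsequence. Since $J$ is norm to weak\* continuous, $h_n(u)\to0$ along it. This is a contradiction. □

We can now prove the main theorem.

**Theorem 3.3.** *Let $E$ be a smooth, reflexive and weakly uniformly convex Banach space with the Kadec–Klee property. Let $\{C_i\}_{i=1}^\infty$ be closed convex subsets of $E$ with $C_0=\bigcap_{i=1}^\infty C_i\ne\emptyset$. Let $x\in E$, and suppose that the norm is uniformly differentiable in the direction $x$. Define $\{x_n\}$ by* (1) *with the natural order or, more generally, with permutations such that*

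$$\sup_{n\ge i}\ \min\{\sigma_n^{-1}(i),\ n+1-\sigma_n^{-1}(i)\}<\infty\quad\text{for each } i\ge1.\tag{4}$$

*Then $\{x_n\}$ converges strongly to $P_{C_0}(x)$.*

*Proof.* Fix $u\in C_0$. If $x_n=x$ for all $n$, then $x\in X_n$ forces $y_n=x$, and $h_n=0$. Otherwise Lemma 3.2 applies with $e=x$. In both cases there is a subsequence along which $h_n(u)\to0$ and $x_n\rightharpoonup v$. All limits below are taken along it. By Lemma 3.1(c), also $y_n\rightharpoonup v$.

Let $f\in E^*$. By Lemma 3.1(a), $\max_k\phi(z_n^{(k)},z_n^{(k+1)})\to0$. Applying Lemma 2.2 with an index $k=k_n$ at which the following maximum is attained, we obtain

$$\max_{1\le k\le n}\bigl|\langle z_n^{(k)}-z_n^{(k+1)},f\rangle\bigr|\to0 .$$

Fix $i$. By (4), the point $z_n^{(\sigma_n^{-1}(i))}$ of $C_i$ differs from $x_n$ or from $y_n$ by a sum of boundedly many such differences. Hence it converges weakly to $v$, and so $v\in C_i$. Thus $v\in C_0$, and Lemma 3.1(d) completes the proof. □

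Since $0\in U(E)$ and $\phi(z,0)=\|z\|^2$, we obtain the following.

**Corollary 3.4.** *Let $E$ and $\{C_i\}$ be as in Theorem 3.3; for instance, $E$ may be any smooth and uniformly convex Banach space. Then the sequence* (1) *with $x=0$ and the natural order converges strongly to the element of least norm in $C_0$.*

The proof of Theorem 3.3 with $e=0$ shows a little more. For any starting point $x$, under (4), we have $x_n\to P_0x$ as soon as one iterate satisfies $\phi(x_N,x)>\|x\|^2$.

Next we remove the condition on $x$ by choosing the order at random.

**Theorem 3.5.** *Let $E$ and $\{C_i\}$ be as in Theorem 3.3, and let $x\in E$ be arbitrary; no uniform differentiability is assumed. Let $\sigma_1,\sigma_2,\dots$ be independent, with $\sigma_n$ uniformly distributed on the permutations of $\{1,\dots,n\}$. Then, almost surely, the sequence* (1) *converges strongly to $P_{C_0}(x)$.*

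*Proof.* Each $x_n$ and $y_n$ takes finitely many values. By Lemma 3.1(b), all these values lie in a closed ball $B$ of a separable closed subspace of $E$. The weak topology of $B$ is compact and is given by a metric $d$. By Lemma 3.1(c), $d(x_n,y_n)\to0$ for every outcome. Put

$$A_{ik}=\{n\ge i: d(x_n,C_i\cap B)>1/k\}.$$

Since $y_n\in C_{\sigma_n(1)}$, only finitely many of the events $F_n=\{n\in A_{ik},\ \sigma_n(1)=i\}$ occur. Whether $n\in A_{ik}$ is determined by $\sigma_1,\dots,\sigma_{n-1}$. Given these permutations, $F_n$ has probability $1/n$ if $n\in A_{ik}$ and $0$ otherwise. By Lemma 2.4, almost surely $\sum_{n\in A_{ik}}1/n<\infty$ for all $i$ and $k$.

Since the harmonic series diverges, we can then choose $n_1<n_2<\cdots$ with $n_k\notin A_{1k}\cup\dots\cup A_{kk}$. Every weak cluster point of $\{x_{n_k}\}$ belongs to all the $C_i$, and Lemma 3.1(d) applies. □

## 4. Counterexamples

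We first construct norms whose duality mapping has prescribed values. Interpolation by convex hulls of tangent balls is a known device; compare Azagra and Mudarra [3]. Here the radii have to tend to zero. In this section a Hilbert space is identified with its dual, and its original norm is denoted by $|\cdot|$.

**Lemma 4.1.** *Let $H$ be a Hilbert space and let $S$ be a bounded self-adjoint operator on $H$. Let $\{(\xi_a,\pi_a)\}$ be a countably infinite bounded set of pairs in $H\times H$, invariant under change of sign, with $\langle\xi_a,\pi_a\rangle=1$. Put $G(a,b)=1-\langle\xi_a,\pi_b\rangle$. Suppose that, for some $c\in(0,1)$:*

(i) *$G(a,b)>0$ for $a\ne b$, and for each $a$ we have $\min\{G(a,b),G(b,a)\}\ge c$ for all but finitely many $b$;*

(ii) *$G(a,b)\ge c\,(|\xi_a-\xi_b|^2+|S(\pi_a-\pi_b)|^2)$ for all $a,b$.*

*Then $H$ has an equivalent smooth and uniformly convex norm with $\|\xi_a\|=1$ and $J\xi_a=\pi_a$ for all $a$, which is uniformly differentiable in every direction of $\overline{S(H)}$.*

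*Proof.* *Step 1: a smooth norm, using only* (i). Let $M=\sup_b|\pi_b|$. Choose radii $\rho_a\to0$, equal for opposite pairs, with $0<2M\rho_a\le\inf_{b\ne a}G(a,b)$. Let $B_a$ be the closed ball with center $\xi_a-\rho_a\pi_a/|\pi_a|$ and radius $\rho_a$. Let $V$ consist of $0$ and the weak cluster points of the sequence $\{\xi_a\}$, and put

$$B_*=\overline{\operatorname{conv}}\,V+\{z:|z|\le c/M\}.$$

By (i), the sets $B_a$ and $B_*$ lie in each half-space $\{\langle\cdot,\pi_b\rangle\le1\}$. Their closed convex hull $D$ is the unit ball of an equivalent norm, and $\pi_a$ supports $D$ at $\xi_a$.

Let $z$ be a boundary point of $D$, and let $\langle z,f\rangle=1=\sup_D\langle\cdot,f\rangle$. Since $B_*\subset D$, we have $\langle\cdot,f\rangle\le1-c|f|/M$ on $V$. Hence $\langle\cdot,f\rangle\le1-c|f|/(2M)$ on all but finitely many $B_a$. Let $D_2$ be the closed convex hull of these balls, and let $D_1$ be the convex hull of $B_*$ and the remaining ones. Both sets are weakly compact, so $D=\operatorname{conv}(D_1\cup D_2)$. It follows that $z\in D_1$.

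A convex combination of balls is a ball. Thus $z$ lies in a Hilbert ball of positive radius contained in $D$, and $D$ has only one supporting hyperplane at $z$. The norm is therefore smooth.

*Step 2: the case $S=0$.* For small $\varepsilon>0$ put

$$t_a=(1-\varepsilon|\xi_a|^2)^{1/2},\qquad\xi_a'=\xi_a/t_a,\qquad\pi_a'=(\pi_a-\varepsilon\xi_a)/t_a .$$

Then $\langle\xi'_a,\pi'_a\rangle=1$, and the function $G'$ of the new pairs satisfies

$$t_at_b\,G'(a,b)=G(a,b)-\tfrac\varepsilon2|\xi_a-\xi_b|^2-\tfrac12(t_a-t_b)^2 .$$

Since $|t_a-t_b|=O(\varepsilon|\xi_a-\xi_b|)$, (ii) gives $G'\ge G/2$ for small $\varepsilon$. Step 1 yields a smooth norm $\|\cdot\|_0$ for the new pairs. The norm defined by $\|z\|^2=\|z\|_0^2+\varepsilon|z|^2$ is smooth and uniformly convex. It satisfies $\|\xi_a\|=1$ and $J\xi_a=t_a\pi_a'+\varepsilon\xi_a=\pi_a$.

*Step 3: the general case.* This time put

$$t_a=(1-\varepsilon|S\pi_a|^2)^{1/2},\qquad\xi_a'=(\xi_a-\varepsilon S^2\pi_a)/t_a,\qquad\pi_a'=\pi_a/t_a .$$

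The same identity holds with $|S(\pi_a-\pi_b)|$ in place of $|\xi_a-\xi_b|$. So $G'\ge G/2$ for small $\varepsilon$, and (ii) gives $|\xi_a'-\xi_b'|^2=O(G'(a,b))$. Step 2 yields a smooth and uniformly convex norm for the new pairs. Its dual norm $\|\cdot\|_1$ is strictly convex and uniformly smooth, and so is the norm defined by

$$\|p\|_*^2=\|p\|_1^2+\varepsilon|Sp|^2 .$$

We have $\|\pi_a\|_*=1$, and the gradient of $\frac12\|\cdot\|_*^2$ at $\pi_a$ is $t_a\xi_a'+\varepsilon S^2\pi_a=\xi_a$. Hence the norm $\|\cdot\|$ dual to $\|\cdot\|_*$ is smooth and uniformly convex, with $\|\xi_a\|=1$ and $J\xi_a=\pi_a$.

Finally, let $e=Sv$, $\|z\|=1$, $p=Jz$ and $q=J(z+te)/\|z+te\|$. By convexity, $(\|z+te\|-1)/t$ lies between $\langle e,p\rangle$ and $\langle e,q\rangle$. As $t\to0$, uniformly in $z$, we have $\langle z,p+q\rangle\to2$ and hence

$$\varepsilon|S(p-q)|^2\le4-\|p+q\|_*^2\to0 .$$

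Thus $\langle e,p-q\rangle\to0$ uniformly. So the norm is uniformly differentiable in the directions of $S(H)$, and hence in those of its closure. □

The next construction lets the iterates drift slowly along a weakly null curve, an idea due to Hundal [7] in the context of alternating projections.

**Theorem 4.2.** *There exist a smooth and uniformly convex Banach space $E$ isomorphic to $\ell^2$, a closed linear hyperplane $U\subset U(E)$, a point $x\notin U$, and closed convex sets $C_1,C_2$ with $C_1\cap C_2\neq\emptyset$, having the following property. If $C_i=E$ for $i\ge3$, then the sequence* (1) *with the natural order converges weakly to a point outside $C_1\cap C_2$, and it has no strongly convergent subsequence.*

*Proof.* We first prescribe points $x_n,y_n$ and their intended images $p_n,q_n$ under $J$. We then construct the norm and the sets.

*Step 1: the orbit.* Let $H_0=\mathbb R\oplus L^2(\mathbb R)$. Let $w(s)$ be the function $t\mapsto e^{-(t-s)^2}$, normalized in $L^2(\mathbb R)$. Then $\langle w(s),w(s')\rangle=e^{-(s-s')^2/2}$, and $w(s)\rightharpoonup0$ as $s\to\infty$. Let $N$ be a large integer. For $n\ge3$ put

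$$\delta_n=\frac1{n+N},\qquad s_n=\sum_{3\le j<n}\delta_j,\qquad r_n=\exp\Bigl(\frac12\sum_{j\ge n}\delta_j^2\Bigr),$$

$$g_n=r_nw(s_n),\qquad v_n=w(s_n)/r_n,\qquad a_n=(-1,g_n).$$

We have

$$\langle v_n,g_m\rangle=\frac{r_m}{r_n}\,e^{-(s_m-s_n)^2/2},\qquad\langle v_n,g_n\rangle=\langle v_{n+1},g_n\rangle=1.\tag{5}$$

Define

$$x=x_2=(\tfrac32,0),\qquad p_2=(1,0),\qquad y_2=(0,\tfrac32v_3),\qquad q_2=p_2+a_3=(0,g_3),$$

and, for $n\ge3$,

$$
\begin{aligned}
x_n&=r_n^{2/3}(1,v_n),& p_n&=p_2+\tfrac13a_n=\bigl(\tfrac23,\tfrac13g_n\bigr),\\
y_n&=r_n^{2/3}\bigl(1-\delta_n^2,\ (1+\tfrac12\delta_n^2)v_{n+1}\bigr),\quad& q_n&=p_n+\tfrac13a_{n+1}=\bigl(\tfrac13,\tfrac13(g_n+g_{n+1})\bigr).
\end{aligned}
$$

By (5), $\langle x_n,p_n\rangle=\langle y_n,q_n\rangle=\lambda_n^2$, where $\lambda_2=\sqrt{3/2}$ and $\lambda_n=r_n^{1/3}\ge1$ for $n\ge3$. A hat will denote division by $\lambda_n$. We also put $\nu_2=(-1,0)$ and $\nu_n=(1,g_{n+1})$ for $n\ge3$.

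*Step 2: estimates.* For $m,n\ge3$ put

$$k=m-n,\qquad\delta=\max\{\delta_m,\delta_n\},\qquad\Delta=|s_m-s_n|,\qquad\vartheta=\min\{1,\Delta+\delta\}.$$

Let $\xi\in\{\hat x_n,\hat y_n\}$ and $\pi\in\{\hat p_m,\hat q_m\}$. We claim that, for large $N$ and some $c>0$,

$$1-\langle\xi,\pi\rangle\ge c\,\vartheta^2\quad\text{unless }(\xi,\pi)\text{ is }(\hat x_n,\hat p_n)\text{ or }(\hat y_n,\hat q_n),\tag{6}$$

$$\langle y_n-y_m,\nu_n\rangle\ge0 .\tag{7}$$

We have $|\log(r_m/r_n)|\le\delta\min\{1,\Delta\}$. Increasing $m$ or $n$ by $1$ changes $\log(r_m/r_n)$ and $e^{-\Delta^2/2}$ by $O(\delta\vartheta)$. Hence (5) gives, with absolute constants,

$$
\begin{aligned}
1-\langle\xi,\pi\rangle&=\tau(1-e^{-\Delta^2/2})+O(\delta\vartheta),\\
r_n^{-2/3}\langle y_n-y_m,\nu_n\rangle&=1-e^{-\Delta^2/2}+O(\delta\vartheta),
\end{aligned}
$$

where $\tau=1/3$ for $\pi=\hat p_m$ and $\tau=2/3$ for $\pi=\hat q_m$. If $|k|\ge K\ge2$ and $N\ge K$, then $\Delta\ge K\delta/2$. It follows that $\delta\le2\vartheta/K$ and $1-e^{-\Delta^2/2}\ge\vartheta^2/10$. Fixing a sufficiently large absolute constant $K$, we obtain (6) and (7) for $|k|\ge K$.

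For $|k|<K$ we have, uniformly in $n$ as $N\to\infty$,

$$\frac{r_m}{r_n}=1-\tfrac12k\delta^2+o(\delta^2),\qquad\langle v_n,g_m\rangle=1-\tfrac12(k^2+k)\delta^2+o(\delta^2),$$

and likewise for the neighboring indices. Substitution shows that $6\delta^{-2}(1-\langle\xi,\pi\rangle)$ has the following values, up to $o(1)$:

| | $\pi=\hat p_m$ | $\pi=\hat q_m$ |
|---|---|---|
| $\xi=\hat x_n$ | $k^2$ | $2k^2+3k+2$ |
| $\xi=\hat y_n$ | $(k-1)^2+2$ | $2k^2-k$ |

At integers $k$ these entries are at least $1$, except in the two cases excluded in (6). Similarly,

$$6\delta^{-2}r_n^{-2/3}\langle y_n-y_m,\nu_n\rangle=3k^2+k+o(1),$$

which is positive for $k\ne0$. Since $\vartheta\le K\delta$ in this range, the claim follows.

We now include the index $2$. All pairings of a point $\hat x_n$ or $\hat y_n$ with a functional $\hat p_m$ or $\hat q_m$ are nonnegative. If $m=2$ or $n=2$, they are at most $\sqrt{2/3}+o(1)$, apart from $\langle\hat x_2,\hat p_2\rangle=\langle\hat y_2,\hat q_2\rangle=1$. Fix $N$ so large that this bound is below $0.9$ and that (6) and (7) hold.

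For $n\ge3$, both $\langle x,\nu_n\rangle$ and $\langle y_2,\nu_n\rangle$ are at most $3/2$, while $\langle y_n,\nu_n\rangle>3/2$. The functional $\nu_2$ vanishes at $y_2$ and is negative at $x$ and at the other $y_m$. Together with (7), this gives

$$\langle z-y_n,\nu_n\rangle\le0\qquad(n\ge2,\ z\in\{x,y_2,y_3,\dots\}).\tag{8}$$

*Step 3: the norm.* Let $H=H_0\oplus H_0\oplus\mathbb R$, and identify $H_0$ with the first summand. For $n\ge2$ put

$$z_n=(\hat x_n,\hat x_n,\Lambda),\qquad z_n^*=\bigl(q_n+\tfrac1{12}\nu_n,\ \tfrac12\hat p_n-q_n-\tfrac1{12}\nu_n,\ \Lambda\bigr).$$

Then

$$\langle z_m,z_n^*\rangle=\Lambda^2+\tfrac12\langle\hat x_m,\hat p_n\rangle.\tag{9}$$

Let $\hat z_n$ and $\hat z_n^*$ be these vectors divided by $(\Lambda^2+\frac12)^{1/2}$. Fix $\Lambda>0$ so large that the pairings of $\hat z_m$ with $\hat p_n,\hat q_n$, and of $\hat x_m,\hat y_m$ with $\hat z_n^*$, all have modulus at most $1/2$.

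Let $\omega(t)=e^{-t^2}$, and define a self-adjoint operator on $H$ by $S((\alpha,f),h,\beta)=((0,\omega f),h,\beta)$. The closure of its range is the hyperplane $U=\{\alpha=0\}$, and $x\notin U$. Since $s_n\ge\log((n+N)/(3+N))$, we have

$$|\omega\,w(s_n)|=O(e^{-s_n^2/2})=O(e^{-s_n})=O(\delta_n),\tag{10}$$

where constants may now depend on $N$ and $\Lambda$.

Consider the pairs $\pm(\hat x_n,\hat p_n)$, $\pm(\hat y_n,\hat q_n)$ and $\pm(\hat z_n,\hat z_n^*)$ for $n\ge2$. Call two distinct pairs *close* if they have the same sign, have indices $m,n\ge3$, and either both or neither are $z$-pairs. For distinct pairs which are not close, the bounds above and (9) show that $G$ is bounded below by a positive constant.

For close pairs, (6) and (9) give $G\ge c'\vartheta^2$ with $c'>0$. The definitions give $|\xi_a-\xi_b|=O(\vartheta)$. We also have $|S(\pi_a-\pi_b)|=O(\vartheta)$: for $z$-pairs this follows from $|z_m^*-z_n^*|=O(\vartheta)$, and for the others from (10). Finally, $\vartheta=1$ when $n$ is fixed and $m$ is large.

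Thus Lemma 4.1 applies. It gives a smooth and uniformly convex space $E=(H,\|\cdot\|)$ with $U\subset U(E)$ and

$$Jx_n=p_n,\qquad Jy_n=q_n,\qquad Jz_n=z_n^*,\qquad\|x_n\|=\|y_n\|\qquad(n\ge2).$$

*Step 4: the sets.* Let $u_0=((-1,0),0,-1/(6\Lambda))$. For all $n\ge2$,

$$-\tfrac14\le\langle u_0,z_n^*-q_n\rangle\le-\tfrac1{12},\qquad\langle u_0,q_n-p_n\rangle\ge\tfrac13,$$

and therefore $\langle u_0,p_n-z_n^*\rangle\le-\frac1{12}$. All our sequences are bounded, so a large positive multiple $u$ of $u_0$ satisfies

$$\langle u-y_n,z_n^*-q_n\rangle\le0,\qquad\langle u-z_n,p_n-z_n^*\rangle\le0\qquad(n\ge2).\tag{11}$$

Define

$$C_1=\overline{\operatorname{conv}}\{u,x,y_2,y_3,\dots\},\qquad C_2=\overline{\operatorname{conv}}\{u,z_2,z_3,\dots\}.$$

Both sets contain $u$. By (9),

$$\langle z_m-z_n,p_n-z_n^*\rangle=-(\lambda_n-\tfrac12)\bigl(1-\langle\hat x_m,\hat p_n\rangle\bigr)\le0 .$$

With (11) and Lemma 2.1, this gives $P_2x_n=z_n$. On $H_0$, the functional $z_n^*-q_n$ equals $\nu_n/12$. So (8) and (11) give $P_1z_n=y_n$. Hence $y_n=P_1P_2x_n$ for all $n\ge2$.

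*Step 5: the iteration.* Since $x\in C_1$, the first step of (1) returns $x=x_2$. Suppose that the $n$th iterate is $x_n$, where $n\ge2$. Since $\|x_n\|=\|y_n\|$ and $q_n-p_n$ is a positive multiple of $a_{n+1}$, we have

$$X_n=\{z:\langle z,a_{n+1}\rangle\ge0\}.$$

Further, $Y_2=E$. For $n\ge3$ we have $\langle x_n,a_n\rangle=0$, and so $Y_n=\{z:\langle z,a_n\rangle\ge0\}$.

Now $\langle x_{n+1},a_{n+1}\rangle=0$ and $Jx_{n+1}-Jx=\frac13a_{n+1}$, so $x_{n+1}=P_{X_n}x$ by Lemma 2.1. For $n\geq 3$, (5) gives $\langle x_{n+1},a_n\rangle=0$. Hence $x_{n+1}\in Y_n$ in all cases, and $x_{n+1}$ is the next iterate.

Since $r_n\to1$ and $s_n\to\infty$, we have $x_n\rightharpoonup(1,0)$ and $|x_n-(1,0)|\to1$. Thus no subsequence converges strongly. Finally, $\langle(1,0),a_3\rangle=-1$, so the weak limit lies outside $Y_3$, which contains $C_1\cap C_2$. □

In this example $\|x_n-P_1P_2x_n\|\to0$, although the weak limit is not feasible. Nevertheless, by Theorem 3.3, the scheme converges for the same two sets from every starting point in $U$. The two theorems together give an exact answer on $\ell^2$.

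**Corollary 4.3.** *Let $U$ be a closed linear subspace of $\ell^2$ and let $x\in\ell^2$. The following are equivalent.*

(a) *$x\in U$.*

(b) *For every equivalent smooth and uniformly convex norm which is uniformly differentiable in all directions of $U$, and for all closed convex sets $C_1,C_2,\dots$ with $C_0\ne\emptyset$, the sequence* (1) *with the natural order converges strongly to $P_{C_0}(x)$.*

*Proof.* Theorem 3.3 shows that (a) implies (b). If $x\notin U$, choose a closed linear hyperplane $U'\supset U$ with $x\notin U'$. There is an isomorphism from the space of Theorem 4.2 onto $\ell^2$ which maps its hyperplane onto $U'$ and its starting point to $x$. Transporting the norm and the sets shows that (b) fails. □

Next we show that (4) cannot be deleted from Theorem 3.3, and that the exceptional set in Theorem 3.5 can be nonempty. Slowly turning rays are a familiar source of counterexamples; see the example of Combettes discussed in [12, Section 2.1].

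**Proposition 4.4.** *In the Euclidean plane there are rays $C_i$ with $C_0=\{0\}$, a point $x$, and permutations $\sigma_n$ such that the sequence* (1) *satisfies $\inf_n|x_n|>0$.*

*Proof.* Identify the plane with $\mathbb C$, and let $x=1$. Let $\theta_1=0,\theta_2,\dots$ list the dyadic rationals in $[-\frac12,\frac12]$ by increasing denominator, and let $C_j=\{te^{i\theta_j}:t\ge0\}$.

For $n\ge3$, neighboring numbers among $\theta_1,\dots,\theta_n$ differ by at most $2/n$. Going up through those of odd rank and down through those of even rank gives a closed tour with steps at most $4/n$. For any $j\le n$, we can apply the projections along this tour so that $P_j$ acts last. Suppose that $x_n=re^{i\alpha}$ with $|\alpha|\le\frac12$, and put $\omega=\theta_j-\alpha$. Each projection multiplies the modulus by the cosine of the step, so

$$y_n=\gamma e^{i\omega}x_n,\qquad 0\le1-\gamma\le\tfrac12(|\omega|+4/n)^2+8/n.\tag{12}$$

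Let $N$ be large, and use the natural order for $n<N$. In these steps $0<y_n\le x_n$ and $x_{n+1}=(x_n+y_n)/2$. Hence $x_N\in(0,1)$. The numbers $\rho_n=|1-x_n|$ are nondecreasing, and $\rho_3>0$ does not depend on $N$.

For $n\ge N$ we maintain the conditions $|\alpha|\le102/N$ and $\rho_n<1$. Choose $j$ with $100/n\le|\omega|\le102/n$ and $\alpha\omega\le0$. Since $0\in Y_n$, we have $r^2\le1-\rho_n^2$. The unit vector $\nu=(1-x_n)/\rho_n$ equals $1+O(1/N)$. Write $y_n-x_n=(-a+ib)\nu$ with $a,b$ real. For large $N$, (12) gives

$$-a+ib=ir\omega(1+\eta),\qquad|\eta|\le1/10 .$$

Hence $\mu=(a^2+b^2)/(2b^2)$ lies in $[0.5,0.51]$. The point $x'=x_n+i\mu b\nu$ lies on the boundaries of both $X_n$ and $Y_n$, and

$$1-x'=(\rho_n-\mu a)\nu+\mu(x_n-y_n)$$

is a nonnegative combination of their outer normals when $N$ is large. Thus $x_{n+1}=x'$.

The argument of $x_{n+1}/x_n=1+i\mu(b/r)(1+O(1/N))$ lies between $0$ and $\omega$, so the bound on $\alpha$ persists. Also $\rho_{n+1}^2=\rho_n^2+\mu^2b^2\le\rho_n^2+r^2\omega^2$, and therefore

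$$1-\rho_{n+1}^2\ge(1-\rho_n^2)(1-102^2/n^2).$$

This completes the induction and shows that $\sup_n\rho_n<1$. Since $|x_n|\ge1-\rho_n$, the proof is complete. □

These examples concern smoothness and order only. We leave open whether weak uniform convexity can be replaced by strict convexity in Theorem 3.3.

## 5. Application to a Convex Minimization Problem

As in [11], a convex program with a known optimal value can be treated as a feasibility problem. Our results solve it without any uniform differentiability.

**Theorem 5.1.** *Let $E$ be a smooth, reflexive and weakly uniformly convex Banach space with the Kadec–Klee property. Let $f,f_1,f_2,\dots:E\to(-\infty,\infty]$ be proper lower semicontinuous convex functions. Suppose that $f$ attains a finite minimum $\alpha$ on $\bigcap_{i=1}^\infty\{f_i\le0\}$, and let $M$ be the set of minimizers. Put $C_1=\{f\le\alpha\}$ and $C_{i+1}=\{f_i\le0\}$ for $i\ge1$, and define $\{x_n\}$ by* (1).

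(a) *For $x=0$ and the natural order, $\{x_n\}$ converges strongly to the minimizer of least norm.*

(b) *For any $x\in E$ and independent uniformly random permutations, $\{x_n\}$ converges strongly to $P_M(x)$ almost surely.*

*Proof.* The sets $C_i$ are closed and convex, and their intersection is $M$. Apply Corollary 3.4 and Theorem 3.5. □
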